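# Optimal Distribution-Free Measurement Error Correction Under the Main/External Validation Study Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An external validation study is often the only source of information about the error in an epidemiologic exposure, and its participants seldom share the exposure distribution of the main study. Li et al. (2025) gave a moment correction for linear regression that requires only a common error mechanism. We determine the best accuracy attainable under that assumption for logistic, Cox and linear regression with any number of exposures, and construct an estimator that attains it. The error distribution and both exposure distributions are unknown and nonparametric. The method adds a validation residual to each main-study surrogate, which yields exactly unbiased estimating equations without deconvolution. The main theorem shows that these equations exhaust the available information: a ridge-weighted combination of them is locally asymptotically minimax, with the exact constant. For logistic and Cox regression, this holds for every light-tailed error density with finite Fisher information, at all slopes outside countably many hyperplanes. Linear regression requires one further condition on the error. The gain over the moment correction can be arbitrarily large.

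**Keywords:** External Validation Study; Local Asymptotic Minimaxity; Measurement Error; Transportability

## 1 Introduction

Diet, physical activity and many other exposures are recorded by instruments that only approximate the quantity of interest. Regressing a health outcome on such a surrogate biases the estimated effect (Carroll et al., 2006). The bias can be removed with a validation study, which records the true exposure alongside the surrogate. Because validation is expensive, investigators often borrow a study conducted in another population.

Regression calibration (Rosner et al., 1989) carries the regression of the true exposure on the surrogate from one study to the other. That regression depends on the exposure distribution, which usually differs between populations. A more credible premise is that the instrument behaves in the same way in both, the single transportability assumption of Wong et al. (2021). Under it, Li et al. (2025) derived a consistent correction for linear regression from the first two moments. They found it less precise than regression calibration when both are valid, and noted that its analogues for generalized linear and Cox models may be inconsistent. A basic question about the design remains. How accurately can an exposure effect be estimated under single transportability, with no parametric model for the errors or the exposures?

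Earlier efficiency results specify the error distribution. For normal errors, Stefanski and Carroll (1987) obtained efficient scores in canonical generalized linear models, and Bickel and Ritov (1987) constructed an efficient estimator for linear regression. The estimator of Tsiatis and Ma (2004) allows other specified error laws and is efficient when a working exposure model is correct. For an unspecified error law, consistent estimators are known. Huang and Wang (2000, 2001) corrected Cox and logistic regression using replicates, and Hu and Lin (2002) corrected Cox regression using a validation set. These methods solve a fixed set of equations and carry no optimality guarantee. Zhao et al. (2026) transport an error law from external replicates by deconvolution and obtain upper bounds on convergence rates. To our knowledge, no optimal estimator has been given for logistic or Cox regression when the error and exposure laws are both unknown.

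This article makes three contributions. First, we derive one family of exact estimating equations for the three outcome models. The estimator of Li et al. (2025) corresponds to its linear members. Second, we combine the equations into an asymptotically normal estimator, with a consistent variance estimate, that requires no density estimation. Third, and most importantly, we prove that no estimator has a smaller local asymptotic minimax risk. The proof allows discrete exposures, bounded errors and error characteristic functions with zeros, and it needs no overlap between the two populations.

## 2 Methods

### 2.1 Notation

The true exposure $X$ and the surrogate $Z$ take values in $\mathbb R^p$, and the error-free confounders $W$ in $\mathbb R^q$. Write $\tilde X=(X,W)$ and $\tilde Z=(Z,W)$. The main study provides $n=n_M$ independent copies of $O=(Y,Z,W)$. An independent validation study provides $n_V$ independent copies of $O'=(X',Z',W')$, and $n/n_V\to\lambda\in(0,\infty)$. The pair of observed laws is $P=(P_M,P_V)$. Euclidean, Frobenius and $\ell^2$ norms are all written $|\cdot|$, and $K$ denotes a generic constant.

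### 2.2 Transportability Assumption and Outcome Models

**(M1)** In both studies,
$$Z=C_1^TX+C_2^TW+\epsilon, \tag{1}$$
with the same $C=(C_1^T,C_2^T)^T$ and the same unknown law $Q$ of $\epsilon$. The error is independent of $\tilde X$ and absorbs the intercept. The matrix $C_1$ is nonsingular, as is $\operatorname{var}(\tilde X)$ in each study.

**(M2)** With $\eta=\beta_1^TX+\beta_2^TW$, the main study follows one of three models.

- *Logistic:* $\operatorname{logit}\operatorname{pr}(Y=1\mid\tilde X,\epsilon)=\beta_0+\eta$.
- *Cox:* $Y=(T,\Delta)$, where $T=\min(T^0,T^c)$, $\Delta=1(T^0\le T^c)$ and $0<T^c\le\tau$. Given $\tilde X$, the times $T^0$ and $T^c$ are independent and $T^0$ has hazard $e^\eta d\Lambda(t)$. The unknown $\Lambda$ is continuous, with $0<\Lambda(\tau)<\infty$. The error is independent of $(T^0,T^c,\tilde X)$. Also, $\operatorname{pr}(T=\tau)>0$ and $\operatorname{var}(\tilde X\mid T=\tau)$ is nonsingular.
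- *Linear:* $E(Y\mid\tilde X,\epsilon)=\beta_0+\eta$. Surrogacy is assumed only for the mean, which is all that regression calibration uses.

The target is $\beta=(\beta_1,\beta_2)$. Put $U=Z-\epsilon$ and $\tilde U=(U,W)$. Then $\eta=\gamma^T\tilde U$, where $\gamma=(\gamma_1,\gamma_2)$ is defined by
$$\beta_1=C_1\gamma_1,\qquad \beta_2=\gamma_2+C_2\gamma_1. \tag{2}$$
Let $\theta=(\gamma,C)$ and $J=\partial\beta/\partial\theta^T$.

**(M3)** The parameter $\theta$ is interior to a known compact convex set $\Theta$. With $c_\Theta=5\max_\Theta|\gamma|(1+|C|)$, both $Ee^{c_\Theta|O|}$ and $Ee^{c_\Theta|O'|}$ are at most a fixed constant $K_0$.

For a given outcome model, $\mathcal P$ denotes the set of all $P$ satisfying (M1)–(M3).

The logistic and Cox models can be treated together. For Cox regression, let $N(t)=\Delta1(T\le t)$ and $R(t)=1(T\ge t)$. For logistic regression, use a single time point, with $dN=Y$, $R=1-Y$ and $d\Lambda=e^{\beta_0}$. In both cases,
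$$E\{dN(t)\mid\tilde U\}=e^{\gamma^T\tilde U}E\{R(t)\mid\tilde U\}\,d\Lambda(t). \tag{3}$$

### 2.3 Estimating Equations from Exchangeable Errors

At the true $C$, the validation residual $\epsilon'=Z'-C^T\tilde X'$ is an independent copy of the main-study error. The sum $Z+\epsilon'=U+\epsilon+\epsilon'$ is symmetric in the two errors. Therefore, in an expectation weighted by any function of this sum, the observed $\epsilon'$ can replace the unobserved $\epsilon$.

Take two main-study subjects and two validation subjects, and set $S_i=(Z_i+\epsilon_i',W_i)$ for $i=1,2$. For logistic and Cox regression, define the outcome equations by the kernels
$$\exp(-\gamma^T\tilde Z_1-\gamma_1^T\epsilon_2')\,\{h(S_1)-h(S_2)\}\int f(t)R_2(t)\,dN_1(t). \tag{4}$$
For linear regression, use
$$\{Y_1-\gamma_1^T(Z_1-\epsilon_1')-\gamma_2^TW_1\}\{h(S_1)-h(S_2)\}. \tag{5}$$
In every case, add the validation equations with kernels
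$$\tilde X_1'\{h(\epsilon_1',0)-h(\epsilon_2',0)\}. \tag{6}$$
Here $h$ ranges over the coordinate functions and over $\cos(\omega^Ts)$ and $\sin(\omega^Ts)$ with $\omega\in\mathbb Q^{p+q}$. We take $f=1$ for logistic regression and $f(t)=(t/\tau)^j$, $j\ge0$, for Cox regression.

The exponential weighting in (4) follows Huang and Wang (2001). The symmetry behind (5) is used for image denoising by Moran et al. (2020). Equations (6) play the role of adaptive regression (Bickel, 1982).

List the scalar kernels in a sequence and multiply the $j$th by $2^{-j}(1+|\omega|)^{-2}$, taking $\omega=0$ for coordinate functions. This gives an $\ell^2$-valued kernel $g(\theta)$. Write $\mu_P(\theta)=E_Pg(\theta)$.

**Lemma 1.** *For $P\in\mathcal P$, the true parameter is the only zero of $\mu_P$ in $\Theta$, and the derivative $D$ of $\mu_P$ there has full column rank.*

For coordinate functions $h$, equations (6) give least squares for $C$. Equations (5) then give $\beta_1=C_1(\Sigma_z-\Sigma_e)^{-1}\Sigma_z\beta_1^*$. Here $\Sigma_e=\operatorname{var}(\epsilon)$, $\Sigma_z$ is the main-study residual variance of $Z$ regressed on $W$, and $\beta_1^*$ is the naive slope. This is the formula of Li et al. (2025).

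### 2.4 Optimal Correction for the Main/External Validation Study Design

At the true parameter, let
$$\phi(o)=\sum_{i=1}^2E(g\mid O_i=o),\qquad \chi(o')=\sum_{i=1}^2E(g\mid O_i'=o'),\qquad \Omega=E\phi\phi^T+\lambda E\chi\chi^T.$$
Define
$$G_\alpha=\{D^T(\Omega+\alpha I)^{-1}D\}^{-1},\qquad G_0=\lim_{\alpha\downarrow0}G_\alpha,\qquad \Sigma(P)=JG_0J^T. \tag{7}$$
The limit exists by monotonicity. Since $(\Omega+\alpha I)^{-1/2}DG_\alpha D^T(\Omega+\alpha I)^{-1/2}$ is an orthogonal projection, letting $\alpha\downarrow0$ gives
$$l^TDG_0D^Tl\le l^T\Omega l\qquad(l\in\ell^2). \tag{8}$$
Thus $\Sigma(P)$ is no larger than the variance obtained from any finite set of the equations.

Let $\hat\mu(\theta)$ average $g(\theta)$ over all quadruples formed by an ordered pair of distinct subjects from each study. Algorithm 1 combines its coordinates by a regularized generalized method of moments, in the spirit of Carrasco and Florens (2000).

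> **Algorithm 1. Optimal correction under single transportability**
>
> 1. Find a minimizer $\check\theta$ of $|\hat\mu|$ on $\Theta$. Let $\hat D$ be the derivative of $\hat\mu$ at $\check\theta$.
> 2. For main-study subject $i$, let $\hat\phi_i$ be twice the average of $g(\check\theta)$ over the quadruples containing $i$. Define $\hat\chi_j$ likewise for validation subject $j$.
> 3. Compute $\hat\Omega=n^{-1}\sum_i\hat\phi_i\hat\phi_i^T+nn_V^{-2}\sum_j\hat\chi_j\hat\chi_j^T$.
> 4. With $\alpha_n=n^{-1/8}$, compute $\hat G=\{\hat D^T(\hat\Omega+\alpha_nI)^{-1}\hat D\}^{-1}$ and $\hat L=\hat G\hat D^T(\hat\Omega+\alpha_nI)^{-1}$.
> 5. Set $\hat\theta=\check\theta-\hat L\hat\mu(\check\theta)$. Obtain $\hat\beta$ and $\hat J$ from (2), and set $\hat\Sigma=\hat J\hat G\hat J^T$.

Keeping only the first $n$ coordinates of $g$ causes an exponentially small perturbation and does not affect the results.

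We measure performance by the local minimax criterion of Hájek (1972). Fix $P_0\in\mathcal P$, a vector $a$, and a bounded, continuous, nondecreasing loss $\ell\ge0$ on $[0,\infty)$. Let $\mathcal B_\delta$ contain the $P\in\mathcal P$ whose two components are within total variation distance $\delta$ of those of $P_0$. For an estimator $b_n$, put
$$\mathcal R_{n,\delta}(b_n)=\sup_{P\in\mathcal B_\delta}E_P\,\ell\big(\sqrt n\,|a^T(b_n-\beta_P)|\big),\qquad \mathcal R^*=E\,\ell\big(|\mathcal N(0,a^T\Sigma(P_0)a)|\big).$$

**Theorem 1.** *Under any $P_0\in\mathcal P$, $\sqrt n(\hat\beta-\beta)\to\mathcal N(0,\Sigma(P_0))$ in distribution and $\hat\Sigma\to\Sigma(P_0)$ in probability. Moreover,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(\hat\beta)\le\mathcal R^*.$$

The matching lower bound needs three conditions, imposed only on $P_0$. Let $M(\zeta)=Ee^{\zeta^T\epsilon}$.

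**(R1)** The variables $|O|$ and $|O'|$ have exponential moments of every order, and the bounds in (M3) are strict. The law $Q$ has a density with finite Fisher information for location.

**(R2)** In the Cox model, $\Lambda$ has a density $\Lambda'$ bounded above and away from zero. Given $\tilde X$, the time $T^c$ has a density with respect to Lebesgue measure on $(0,\tau)$ plus a unit mass at $\tau$. This density is at most $Ke^{K|\tilde X|}$ and is bounded away from zero for bounded $\tilde X$. In the linear model, $\epsilon$ is independent of $(Y,\tilde X)$, and the density of $Y$ given $\tilde X$ has bounded Fisher information for location and is bounded away from zero on bounded sets.

**(R3)** The entire functions $M$ and $M^\dagger$ have no common factor, meaning that their common zero set is empty or has complex codimension at least two. Here $M^\dagger(\zeta)=M(\zeta+\gamma_1)$ for logistic and Cox regression, and $M^\dagger=\gamma_1^T\nabla M$ for linear regression.

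Condition (R3) always holds for normal errors. The next result shows that it excludes few slopes in general.

**Proposition 1.** *Let $Q$ have exponential moments of every order. For logistic and Cox regression, (R3) holds for all $\gamma_1$ outside a countable union of hyperplanes. The same is true for linear regression if $\{M=0,\nabla M=0\}$ is empty or has codimension at least two.*

**Theorem 2.** *Let $P_0\in\mathcal P$ satisfy (R1)–(R3). For every $\delta>0$ and every sequence of estimators $b_n$,*
$$\liminf_{n\to\infty}\mathcal R_{n,\delta}(b_n)\ge\mathcal R^*.$$
*Hence $\mathcal R^*$ is the exact local asymptotic minimax risk, and Algorithm 1 attains it simultaneously for all $a$ and $\ell$.*

The proofs are in the Appendix, and we outline that of Theorem 2. An influence function solves a convolution equation with kernel $Q$, whereas (4) and (5) supply essentially only its exponential solutions. We must show that these approximate an optimal solution, about which little is known beyond square integrability. We first add a small Laplace-type noise to every surrogate. The efficient influence function of this nearby experiment, averaged over the added noise, has no larger variance and grows at most exponentially. We then show that every direction orthogonal to our equations has, after a baseline adjustment, a Laplace transform divisible by $M$. A division estimate represents that direction as a limit of changes in the exposure distribution, to which the influence function is orthogonal.

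## 3 Illustrative Example

Consider linear regression with one exposure, no confounders and $C_1=1$. In the main study, let $X$ and $Y$ be independent standard normal variables, so that $\beta_1=0$. Suppose a fraction $t$ of reports are grossly wrong:
$$Q=(1-t)\,\mathcal N(0,1)+t\,\mathcal N(0,t^{-2}).$$
The moment correction of Li et al. (2025) has asymptotic variance $\operatorname{var}(Z)=2-t+1/t$.

Now use (5) with the single function $h(s)=\sin(s/2)$. Up to a common factor, $\phi=Y\sin(Z/2)$, $\chi=0$, the derivative in $C_1$ is zero, and the derivative in $\gamma_1$ is $-E\{X\sin(Z/2)\}$. Because $E\cos(\omega Z)\ge(1-t)e^{-\omega^2}$, inequality (8) gives
$$\Sigma\le\frac{2(1-E\cos Z)}{\{E\cos(Z/2)\}^2}\le\frac{2e^{1/2}\{1-(1-t)/e\}}{(1-t)^2}.$$
At $t=0.01$, the moment correction has variance $101.99$, while $\Sigma<2.14$. The ratio diverges as $t\to0$. Algorithm 1 achieves this asymptotic gain without being told the form of $Q$.

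## 4 Discussion

Theorems 1 and 2 identify the accuracy that an external validation study can deliver when only its error mechanism is transportable. The error density may be so smooth that the exposure distribution is very hard to recover. Even so, averages involving $Z+\epsilon'$ estimate the exposure effect optimally.

The optimality statement has limits. It concerns total variation neighborhoods, and we have not proved that $\Sigma(P_0)$ always equals the information bound computed at the single law $P_0$. At slopes excluded by (R3), which include $\beta_1=0$ when $M$ has zeros, Theorem 1 remains valid but we make no optimality claim. For linear regression, the result concerns surrogacy in the mean, and full conditional independence may carry further information.

The results are asymptotic, and we report no simulations. Finite-sample performance will depend on the ordering of the frequencies and on the ridge parameter. Other open directions are heavy tails, errors whose spread depends on the exposure, and the imperfect reference measurements studied by Li et al. (2026).

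## Appendix: Theoretical derivations

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* At a trial value $(\gamma^*,C^*)$, the residual is $\epsilon'+(C-C^*)^T\tilde X'$. Hence (6) has mean zero when $C^*=C$. For coordinate functions its mean is $\operatorname{var}(\tilde X')(C-C^*)$, which does not involve $\gamma^*$. It therefore suffices to prove both claims in $\gamma^*$, with $C^*=C$. Put $d=\gamma-\gamma^*$.

In the linear model, $E(\epsilon-\epsilon'\mid\tilde U,\epsilon+\epsilon')=0$. Thus (5) has mean $\operatorname{cov}\{d^T\tilde U,h(S)\}$. This vanishes at $d=0$ and equals $\operatorname{var}(\tilde U)d$ for the coordinate functions.

In the other two models, let
$$\bar h(u,w)=E\{e^{-\gamma_1^{*T}\epsilon}h(u+\epsilon+\epsilon',w)\}.$$
Replacing $\epsilon$ by $\epsilon'$ in the exponent does not change $\bar h$. By (3), the mean of (4) is therefore
$$M(-\gamma_1^*)\int f(t)\{ER(t)\}^2\operatorname{cov}\{e^{d^T\tilde U},\bar h(\tilde U)\mid R(t)=1\}\,d\Lambda(t).$$
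It vanishes at $d=0$. If $d\ne0$, take $f=1$ and $h(s)=d^Ts$. Then $\bar h(\tilde U)$ is a strictly increasing function of the nondegenerate variable $d^T\tilde U$, so the mean is positive. For $f=1$ and the coordinate functions, the derivative in $d$ at zero is the positive definite matrix
$$M(-\gamma_1)^2\int\{ER(t)\}^2\operatorname{var}\{\tilde U\mid R(t)=1\}\,d\Lambda(t).\qquad\square$$

We use two facts about analytic sets (Chirka, 1989). The zero set of a nonzero entire function is a countable union of irreducible hypersurfaces. A function holomorphic outside an analytic set of codimension at least two extends across that set.

*Proof of Proposition 1.* Let $\mathcal Z_i$ be the irreducible components of $\{M=0\}$. In the logistic and Cox models, failure of (R3) means that $\mathcal Z_i+\gamma_1=\mathcal Z_j$ for some $i,j$. For fixed $i,j$, these $\gamma_1$ form either the empty set or a coset of the closed group $\{x\in\mathbb R^p:\mathcal Z_i+x=\mathcal Z_i\}$. This group is proper, since otherwise $M$ would vanish on a translate of $\mathbb R^p$ and hence identically. A proper closed subgroup of $\mathbb R^p$ lies in countably many hyperplanes.

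In the linear model, choose $\zeta_i\in\mathcal Z_i$ with $\nabla M(\zeta_i)\ne0$. Failure of (R3) requires $\gamma_1^T\nabla M(\zeta_i)=0$ for some $i$. $\square$

### A.2 Proof of Theorem 1

By (M3), $g$ and its first two derivatives have an envelope on $\Theta$ whose fourth moment is bounded over $\mathcal P$. By the Cauchy–Schwarz inequality, $\mu_P$ and its derivative converge uniformly on $\Theta$ as $P\to P_0$ in total variation. Lemma 1 and compactness give $\theta_P\to\theta_{P_0}$. It follows that $D$, $\Omega$, $J$ and each $G_\alpha$ with $\alpha>0$ are continuous at $P_0$. Since second derivatives are bounded, for small $\delta$ there is $c_1>0$ such that
$$|\mu_P(\vartheta)|\ge c_1|\vartheta-\theta_P|\qquad(\vartheta\in\Theta,\ P\in\mathcal B_\delta).$$

All stochastic orders below are uniform on $\mathcal B_\delta$, and $\theta=\theta_P$. Replacing $\lambda$ by $n/n_V$ changes $\Omega$ and every $G_\alpha$ by a factor $1+o(1)$ in the semidefinite order, so we compute with $\lambda=n/n_V$.

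The Hoeffding decomposition, which is orthogonal also for Hilbert-valued kernels, gives
$$\hat\mu(\theta)=n^{-1}\sum_i\phi(O_i)+n_V^{-1}\sum_j\chi(O_j')+O_p(n^{-1}). \tag{9}$$
The derivative of $\hat\mu-\mu_P$ is $O_p(n^{-1/2})$ at each point and has Lipschitz constant $O_p(1)$. It is thus $o_p(1)$ uniformly on $\Theta$. The mean value inequality yields
$$\{c_1-o_p(1)\}|\check\theta-\theta|\le|\hat\mu(\check\theta)-\hat\mu(\theta)|\le2|\hat\mu(\theta)|=O_p(n^{-1/2}).$$
Consequently $\hat D-D=O_p(n^{-1/2})$.

Given $O_i$, the average defining $\hat\phi_i$, evaluated at $\theta$, is a U-statistic with mean $\phi(O_i)$. Its variance bound and the Lipschitz envelope give $n^{-1}\sum_i|\hat\phi_i-\phi(O_i)|^2=O_p(n^{-1})$, and likewise for $\hat\chi_j$. With bounded fourth moments, this gives $\hat\Omega-\Omega=O_p(n^{-1/2})$ in operator norm.

Put $L=G_{\alpha_n}D^T(\Omega+\alpha_nI)^{-1}$. The matrices $G_{\alpha_n}$ are bounded, so $L=O(\alpha_n^{-1})$. The resolvent identity gives
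$$\hat G-G_{\alpha_n}=O_p(\alpha_n^{-2}n^{-1/2}),\qquad \hat L-L=O_p(\alpha_n^{-3}n^{-1/2})=o_p(1).$$
Expanding $\hat\mu(\theta)$ about $\check\theta$ and using $\hat L\hat D=I$, we obtain
$$\hat\theta-\theta=-\hat L\hat\mu(\theta)+O_p(\alpha_n^{-1}n^{-1})=-L\hat\mu(\theta)+o_p(n^{-1/2}).$$

By (9), $\sqrt n(\hat\theta-\theta)$ is within $o_p(1)$ of a sum of independent centered vectors with covariance $L\Omega L^T$. Their third absolute moments sum to $O(\alpha_n^{-3}n^{-1/2})=o(1)$. Lyapunov's theorem gives a normal approximation, uniformly on $\mathcal B_\delta$. By (8) and $LD=I$,
$$G_0\preceq L\Omega L^T\preceq G_{\alpha_n}.$$
The delta method proves the assertions under $P_0$. Since $G_{\alpha_n}\preceq G_\alpha$ eventually for each fixed $\alpha>0$,
$$\limsup_n\mathcal R_{n,\delta}(\hat\beta)\le\sup_{P\in\mathcal B_\delta}E\,\ell\big(|\mathcal N(0,a^TJG_\alpha J^Ta)|\big).$$
Let $\delta\downarrow0$ and then $\alpha\downarrow0$. $\square$

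### A.3 A division lemma

Proving approximation by exponential solutions through division of entire functions goes back to Malgrange (1956). The doubly exponential cutoff below is a classical device from weighted Tauberian theory.

For a function $u$ on $\mathbb R^p$, write
$$\|u\|_c=\int|u(z)|e^{c|z|}dz,\qquad \hat u(\zeta)=\int e^{\zeta^Tz}u(z)\,dz.$$
From here on, a hat denotes this transform. Let $\mathcal D$ be the space of $u$ for which every $\|u\|_c$ is finite and $\hat u/M$ is entire.

**Lemma 2.** *Let $Q$ have exponential moments of every order.*

*(i) The space $\mathcal D$ is closed under convergence in all the norms $\|\cdot\|_c$.*

*(ii) There is a function $\kappa$, with $\int\kappa=1$ and $|\kappa(x)|\le Ke^{-|x|}$, that has the following property. Put $\kappa_\sigma(x)=\sigma^{-p}\kappa(x/\sigma)$. For $c>0$ and $0<\sigma<1/(2c+2)$, there is a linear map $u\mapsto u^\sigma$ on $\mathcal D$ such that*
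$$\|u^\sigma\|_c\le K_{c,\sigma}\|u\|_{c+2},\qquad \widehat{u^\sigma}=\hat\kappa_\sigma\hat u/M\quad\text{on }|\operatorname{Re}\zeta|\le c.$$

*Proof.* Fix $\varrho\ge c+2$ and let $F=\log Ee^{3\varrho|\epsilon|}-\log|M|$. On the tube $|\operatorname{Re}\zeta|<3\varrho$ in $\mathbb C^p=\mathbb R^{2p}$, this function is nonnegative and superharmonic. For $y\in\mathbb R^p$, let $A(y)$ be its average over the ball $B(iy,\varrho)$.

If $|y-y'|\le\varrho$, then $B(iy',\varrho)\subset B(iy,2\varrho)$. Averages of a superharmonic function decrease with the radius, so $A(y')\le4^pA(y)$. Also $A(0)\le F(0)<\infty$. Iterating gives
$$A(y)\le F(0)\,4^{p(1+|y|/\varrho)}.$$

Let $u\in\mathcal D$ and $|\operatorname{Re}\zeta|\le c+1$. The function $\log|\hat u/M|$ is subharmonic and is at most $\log\|u\|_{c+2}+F$ on $B(\zeta,1)$. That ball lies in $B(i\operatorname{Im}\zeta,\varrho)$, so the submean inequality gives
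$$|(\hat u/M)(\zeta)|\le\|u\|_{c+2}\exp\big(K_\varrho\,4^{p|\operatorname{Im}\zeta|/\varrho}\big). \tag{10}$$
Convergence in all norms therefore implies locally uniform convergence of the quotients. This proves (i).

Define $\hat\kappa(\zeta)=\exp\sum_{j=1}^p(1-\cos\zeta_j)$. For $|\operatorname{Re}\zeta|\le1$, we have $\operatorname{Re}\cos\zeta_j\ge\frac12\cosh(\operatorname{Im}\zeta_j)$, whence
$$|\hat\kappa(\zeta)|\le\exp\big(p-\tfrac14e^{|\operatorname{Im}\zeta|/\sqrt p}\big).$$
Fourier inversion, with the contour moved to $\operatorname{Re}\zeta=x/|x|$, gives a function $\kappa$ with the stated integral and decay.

Choose $\varrho$ so large that $p\log4/\varrho<\sigma/\sqrt p$. By (10), $\hat\kappa(\sigma\zeta)(\hat u/M)(\zeta)$ is bounded in modulus by $K_{c,\sigma}\|u\|_{c+2}e^{-|\operatorname{Im}\zeta|}$ on $|\operatorname{Re}\zeta|\le c+1$. Set
$$u^\sigma(x)=(2\pi)^{-p}\int e^{-iy^Tx}\,\hat\kappa(i\sigma y)\,(\hat u/M)(iy)\,dy.$$
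Moving the contour to $\operatorname{Re}\zeta=(c+1)x/|x|$ gives $|u^\sigma(x)|\le K_{c,\sigma}\|u\|_{c+2}e^{-(c+1)|x|}$. Part (ii) follows by Fourier inversion and analytic continuation. $\square$

By (10) and Fubini's theorem, $u\mapsto u^\sigma$ commutes with integration of any family in $\mathcal D$ that is integrable in every norm.

### A.4 Proof of Theorem 2

**Step 1: A nearby experiment.** Add an independent vector $\xi$, with density $\pi_k(x)\propto e^{-k|x|}$, to every surrogate in both studies. The resulting pair $P^k$ has the same $\theta$ and has error law $Q*\pi_k$. By (R1), for large $k$ it lies in $\mathcal B_{\delta/2}$ and satisfies (M3) strictly. Fix such a $k$.

Let $m$ be counting measure for a binary outcome and Lebesgue measure for a linear outcome. For the Cox model, let $m$ be Lebesgue measure on $(0,\tau)\times\{0,1\}$ plus a unit mass at $(\tau,0)$. By (R2), the $m$-density of $Y$ given $\tilde U$ is bounded away from zero on bounded sets. In the logistic and Cox models it is also at most $Ke^{K|\tilde U|}$.

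The sets $\mathcal W_j=\{w:|w|\le j,\ \operatorname{pr}(|U|\le j\mid W=w)\ge1/2\}$ increase to a set of probability one. Since $e^{-k|x|}\le\pi_k(z-x)/\pi_k(z)\le e^{k|x|}$, the conditional density under $P^k_M$ satisfies
$$p^k(y,z\mid w)\ge c_j\pi_k(z)\qquad(|y|\le j,\ w\in\mathcal W_j) \tag{11}$$
for some $c_j>0$.

We use four kinds of paths, indexed by a small parameter $\rho$. The first three perturb $P_0$ and then add $\xi$.

(a) Shift $\theta$, holding fixed the laws of $\tilde U$, $\tilde X'$ and $\epsilon$. Also hold fixed the conditional law of the censoring time, or of the linear residual, given $\tilde U$.

(b) Replace $d\Lambda$ by $e^{\rho f}d\Lambda$, with $f$ bounded. In the linear model, shift $\beta_0$.

(c) Replace $dQ$ by $(1+\rho f)dQ$, with $f$ bounded and centered.

(d) Replace $P_M^k$ by $(1-\rho)P_M^k+\rho P^*$, where $\rho\ge0$. The law $P^*$ obeys the same outcome model and has error law $Q*\pi_k$. Under it, $U$ equals an arbitrary fixed $x\in\mathbb R^p$, and $W$ has its original law conditioned on a subset of some $\mathcal W_j$. In the Cox model, $T^c$ is independent and is either uniform on an interval or equal to $\tau$. In the linear model, $Y$ given $(Z,W)$ has any uniformly bounded density, with uniformly bounded support, whose mean is $\beta_0+\gamma_1^Tx+\gamma_2^TW$.

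Finitely many paths can be followed jointly, with $P^*$ using the perturbed parameters. For small perturbations the laws remain in $\mathcal B_\delta$.

By (R1) and (R2), paths (a)–(c) are jointly differentiable in quadratic mean for the latent data. This property passes to the observed and noisy data, whose scores are conditional expectations of the latent scores (van der Vaart, 1998, Lemma 25.34). Bound (11) persists under small perturbations (a)–(c). The ratios $dP^*/dP_M^k$ are therefore uniformly bounded, and they are continuous in probability under those perturbations. Expanding the square root of the mixture density gives joint differentiability in quadratic mean. The score of (d) is $dP^*/dP^k_M-1$.

We apply the local asymptotic minimax theorem in the following form (van der Vaart, 1989; 1998, Theorem 25.21). Suppose experiments indexed by $x$ in a convex cone with nonempty interior are locally asymptotically normal with information matrix $\mathcal I$. Suppose also that $\sqrt n$ times the change in the target tends to $b^Tx$. Then the limiting minimax risk is at least $E\ell(|\mathcal N(0,v)|)$, where $v=\sup_x(b^Tx)^2/(x^T\mathcal Ix)$ and the supremum runs over the whole vector space.

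Taking the supremum over finite families of our paths gives
$$\liminf_n\mathcal R_{n,\delta}(b_n)\ge E\ell(|\mathcal N(0,v)|),\qquad v=\sup\frac{(a^T\dot\beta)^2}{Es_M^2+\lambda^{-1}Es_V^2}.$$
Here $(s_M,s_V,\dot\beta)$ ranges over linear combinations of the noisy scores and the corresponding derivatives of $\beta$. It remains to prove that $a^T\Sigma(P_0)a\le v$, and we may assume $v<\infty$.

**Step 2: Reduction to an approximation problem.** The Riesz representation theorem gives centered functions $(\psi^k,\psi_V^k)$, with $(\psi^k,\lambda\psi_V^k)$ in the closed span of the scores, such that
$$E\psi^ks_M+E\psi_V^ks_V=a^T\dot\beta,\qquad E(\psi^k)^2+\lambda E(\psi_V^k)^2=v.$$
Average them over $\xi$ to obtain functions $(\psi,\psi_V)$ of the original observations. Jensen's inequality and iterated expectation give, under $P_0$,
$$E\psi^2+\lambda E\psi_V^2\le v,\qquad E\psi s_M+E\psi_Vs_V=a^T\dot\beta, \tag{12}$$
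where $(s_M,s_V)$ now denotes a score of (a)–(c) before noise is added. Differentiating the identity $\mu_P(\theta_P)=0$ along the same paths gives
$$E\phi s_M+E\chi s_V=-D\dot\theta. \tag{13}$$

Every noisy validation score lies in the closed space of functions $\varphi_0(\epsilon'+\xi)+(\tilde X'-E\tilde X')^T\varphi(\epsilon'+\xi)$, with $\varphi_0$ and $\varphi$ centered and square integrable. After averaging over $\xi$ and renaming these functions,
$$\psi_V=\varphi_0(\epsilon')+(\tilde X'-E\tilde X')^T\varphi(\epsilon').$$
Paths (c) in (12) give $\varphi_0(e)=-E(\psi\mid\epsilon=e)$. For an outcome equation, $\chi_j$ depends only on $\epsilon'$, and (13) similarly gives $\chi_j(e)=-E(\phi_j\mid\epsilon=e)$.

The validation equations have $\phi_j=0$. Their $\chi_j$ are multiples of the coordinates of $(\tilde X'-E\tilde X')\{h(\epsilon',0)-Eh(\epsilon',0)\}$. Trigonometric polynomials with rational frequencies are dense in $L^2(Q)$, so these $\chi_j$ approximate the second term of $\psi_V$.

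**Claim.** *The function $\psi$ lies in the closed linear span of the $\phi_j$ belonging to the outcome equations.*

Assume the Claim. Since conditional expectation is a contraction, there are finitely supported $l_r\in\ell^2$ with $(l_r^T\phi,l_r^T\chi)\to(\psi,\psi_V)$ in $L^2$. Paths (a) in (12) and (13) give $-l_r^TD\to a^TJ$. By (8) and (12),
$$a^T\Sigma(P_0)a=\lim_r l_r^TDG_0D^Tl_r\le\lim_r l_r^T\Omega l_r\le v,$$
as required.

To prove the Claim, let $s\in L^2(P_{0M})$ be orthogonal to these $\phi_j$. We show that $Es\psi=0$. Steps 3–5 treat the logistic and Cox models, and Step 6 treats the linear model.

**Step 3: Divisibility.** For $\omega=(\omega_1,\omega_2)\in\mathbb R^p\times\mathbb R^q$, put
$$B_\omega=M(i\omega_1-\gamma_1)e^{i\omega^T\tilde Z},\qquad dH_\omega=M(i\omega_1)e^{(i\omega-\gamma)^T\tilde Z}dN-B_\omega R\,d\Lambda,$$
and let $b_\omega(t)=E\{B_\omega R(t)\}$. By (3), $E\,dH_\omega=0$. Taking the two conditional expectations of (4) with $h(S)=e^{i\omega^TS}$ shows that its $\phi$ is
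$$\int f\,(b_0\,dH_\omega-b_\omega\,dH_0).$$
Monomials determine a finite measure on $[0,\tau]$. Orthogonality and continuity in $\omega$ therefore give
$$E(s\,dH_\omega)=b_\omega f_0\,d\Lambda,\qquad\text{where }f_0\,d\Lambda=E(s\,dH_0)/b_0.$$
Here $f_0\in L^2(\Lambda)$, because $b_0$ is bounded away from zero and $E(\int f\,dH_0)^2\le K\int f^2d\Lambda$.

Let $s_f$ be the score of path (b). It satisfies $Es_f^2\le K\int f^2d\Lambda$ and $E\psi s_f=0$. Differentiating $E\,dH_\omega=0$ along the path gives $E(s_f\,dH_\omega)=b_\omega f\,d\Lambda$. These statements extend by continuity to all $f\in L^2(\Lambda)$. Replacing $s$ by $s-s_{f_0}$, we may thus assume that $E(s\,dH_\omega)=0$ for every $\omega$.

By uniqueness of Fourier transforms in $\omega_2$, these identities hold conditionally on $W=w$ for almost every $w$, simultaneously for rational $\omega_1$ and monomial $f$. Fix such a $w$, discarding also the countably many null sets that arise below. We show that $E(s\psi\mid W=w)=0$.

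Let $u_y(z)=s(y,z,w)p(y,z\mid w)$, where $p$ is the conditional density under $P_0$. The Cauchy–Schwarz inequality, (R1) and the upper density bound in Step 1 give
$$\int\|u_y\|_c^2\,m(dy)<\infty\qquad\text{for every }c. \tag{14}$$
In the Cox model, put
$$\nu(t)=e^{\gamma_2^Tw}\Lambda'(t),\qquad r_t=u_{\tau,0}+\int_t^\tau(u_{t',0}+u_{t',1})\,dt'.$$
The conditional identities and analytic continuation give, for almost every $t$,
$$M(\zeta+\gamma_1)\,\hat u_{t,1}(\zeta)=\nu(t)\,M(\zeta)\,\hat r_t(\zeta+\gamma_1)\qquad(\zeta\in\mathbb C^p). \tag{15}$$
The quotients $\hat u_{t,1}(\zeta)/M(\zeta)$ and $\nu(t)\hat r_t(\zeta+\gamma_1)/M(\zeta+\gamma_1)$ thus define one holomorphic function outside the common zeros of $M$ and $M^\dagger$. By (R3) it is entire. Hence $u_{t,1}$ and $r_t$ belong to $\mathcal D$ for almost every $t$.

By (14) and the Lebesgue differentiation theorem, $r_t$ is continuous in every norm and has derivative $-(u_{t,0}+u_{t,1})$ almost everywhere. Also $r_\tau=u_{\tau,0}$. Lemma 2(i) now gives $u_y\in\mathcal D$ for $m$-almost every $y$.

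Apply Lemma 2(ii) with $c=k+|\gamma_1|+1$, and put $\tilde\kappa_\sigma(x)=e^{\gamma_1^Tx}\kappa_\sigma(x)$. Comparing Fourier transforms and using (15), we find
$$u_y^\sigma*Q=u_y*\kappa_\sigma,\qquad \{\nu(t)e^{\gamma_1^Tx}r_t^\sigma\}*Q=u_{t,1}*\tilde\kappa_\sigma. \tag{16}$$
In the logistic model, (15) holds with $(u_{t,1},r_t,\nu(t))$ replaced by $(u_1,u_0,\nu)$, where $\nu=e^{\beta_0+\gamma_2^Tw}$. So $u_0,u_1\in\mathcal D$, and (16) holds with the same replacements.

**Step 4: The equation satisfied by $\psi$.** For all $z$, set $\psi_y(z)=\int\psi^k(y,z',w)\pi_k(z'-z)\,dz'$. This function is continuous in $z$, and
$$|\psi_y(z)|\le\Gamma(y)e^{k|z|},\qquad \Gamma(y)=\int|\psi^k(y,z',w)|\pi_k(z')\,dz'. \tag{17}$$
By (11) and the Cauchy–Schwarz inequality, $\Gamma\in L^2(m)$.

Write $\mathcal K\varphi(x)=E\varphi(x+\epsilon)$. Paths (d) give $E_{P^*}\psi^k=0$. We use them for rational $x$, all allowed subsets for $W$, and censoring intervals with rational endpoints. The resulting identities extend to all $x$ by continuity. In the logistic model they read
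$$\mathcal K\psi_0(x)+\nu e^{\gamma_1^Tx}\mathcal K\psi_1(x)=0. \tag{18}$$
In the Cox model, let $F_x(t)=\exp\{-e^{\gamma_1^Tx}\int_0^t\nu\}$. For almost every censoring time $t$, and for $t=\tau$,
$$F_x(t)\,\mathcal K\psi_{t,0}(x)+e^{\gamma_1^Tx}\int_0^tF_x(t')\,\mathcal K\psi_{t',1}(x)\,\nu(t')\,dt'=0.$$
Thus $\mathcal K\psi_{t,0}(x)$ agrees at these times with an absolutely continuous function of $t$ that vanishes at zero. Differentiating that function and integrating again gives
$$\mathcal K\psi_{t,0}(x)+e^{\gamma_1^Tx}\int_0^t\mathcal K(\psi_{t',1}-\psi_{t',0})(x)\,\nu(t')\,dt'=0. \tag{19}$$

**Step 5: Orthogonality.** Write $\langle\varphi,u\rangle=\int\varphi u$. If $\varphi$ is continuous, $|\varphi(z)|\le\Gamma e^{k|z|}$ and $\|u\|_k<\infty$, then $\langle\mathcal K\varphi,u\rangle=\langle\varphi,u*Q\rangle$. Moreover, $\langle\varphi,u*\kappa_\sigma\rangle$ and $\langle\varphi,u*\tilde\kappa_\sigma\rangle$ are bounded by $K\Gamma\|u\|_k$ and tend to $\langle\varphi,u\rangle$ as $\sigma\downarrow0$.

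In the logistic model, integrate (18) against $u_0^\sigma$. By (16),
$$\langle\psi_0,u_0*\kappa_\sigma\rangle+\langle\psi_1,u_1*\tilde\kappa_\sigma\rangle=0.$$
Letting $\sigma\downarrow0$ gives $E(s\psi\mid W=w)=0$.

In the Cox model, integrate (19) against $u_y^\sigma(x)\,dx\,m(dy)$, with $t$ the time coordinate of $y$. Fubini's theorem applies by (14), (17) and Lemma 2. Together with (16), it gives
$$\int\langle\psi_{t,0},u_y*\kappa_\sigma\rangle\,m(dy)+\int_0^\tau\langle\psi_{t,1}-\psi_{t,0},\,u_{t,1}*\tilde\kappa_\sigma\rangle\,dt=0.$$
The same bounds allow $\sigma\downarrow0$ by dominated convergence. The terms $\langle\psi_{t,0},u_{t,1}\rangle$ cancel, leaving
$$E(s\psi\mid W=w)=\int\langle\psi_y,u_y\rangle\,m(dy)=0.$$

**Step 6: The linear model.** Let $\partial=\gamma_1^T\nabla$ and
$$H_\omega=\{(Y-\beta_0-\gamma^T\tilde Z)M(i\omega_1)+\partial M(i\omega_1)\}e^{i\omega^T\tilde Z},\qquad b_\omega=Ee^{i\omega^TS}.$$
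Then $EH_\omega=0$, and (5) with $h(S)=e^{i\omega^TS}$ has $\phi=H_\omega-b_\omega H_0$. The intercept score $s_0$ satisfies $Es_0H_\omega=b_\omega$ and $Es_0\psi=0$. Replacing $s$ by $s-E(sH_0)s_0$, we may assume $EsH_\omega=0$ for all $\omega$.

Condition on $W=w$ as in Step 3, and put $\bar y=y-\beta_0-\gamma_2^Tw$. The functions
$$u_j(z)=\int\bar y^{\,j}s(y,z,w)\,p(y,z\mid w)\,dy\qquad(j=0,1)$$
have all norms finite by (R1). They satisfy $M(\hat u_1-\partial\hat u_0)+\hat u_0\,\partial M=0$. By (R3), $u_0\in\mathcal D$ and $\hat u_1=M\,\partial(\hat u_0/M)$. Consequently,
$$\{(\gamma_1^Tx)u_0^\sigma\}*Q=u_1*\kappa_\sigma+u_0*\{(\gamma_1^Tx)\kappa_\sigma\}. \tag{20}$$

In path (d), first let $Y$ be uniform on a long interval centered at its required mean. We may add to this density a small multiple of $1_A(z,w)\varphi(y)$. Here $A$ is any measurable set, and $\varphi$ is bounded and compactly supported with $\int\varphi=\int y\varphi=0$. Comparing the two paths shows that $\int\psi^k(y,z,w)\varphi(y)\,dy=0$ almost everywhere.

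A countable dense family of such $\varphi$ shows that $\psi^k$ is affine in $y$. Its two coefficients belong to $L^2(\pi_k)$ by (11). Hence $\psi=\psi_0(z)+\bar y\,\psi_1(z)$, where $\psi_0$ and $\psi_1$ are continuous and $O(e^{k|z|})$, as in (17). The path with uniform $Y$ gives
$$\mathcal K\psi_0(x)+(\gamma_1^Tx)\,\mathcal K\psi_1(x)=0\qquad\text{for all }x.$$
Integrate this identity against $u_0^\sigma$ and use (20). The last term of (20) contributes $O(\sigma)$. In the limit,
$$E(s\psi\mid W=w)=\langle\psi_0,u_0\rangle+\langle\psi_1,u_1\rangle=0.$$
This proves the Claim for all three models and completes the proof. $\square$
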